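# A short proof of the polynomial time bounds for constant capacitated lot sizing with non-increasing step-wise linear costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Akbalik and Rapine on single-item lot sizing with a setup cost and a fixed cost per batch. The capacity $P$ and the batch size $B$ are constant, unit and batch costs are non-increasing over time, and holding costs are non-decreasing in the stock. The theorem states that an instance with $T$ periods can be solved in time $\mathcal{O}(T^3)$ if $P=+\infty$, in time $\mathcal{O}(T^4)$ if $P$ is a multiple of $B$, and in time $\mathcal{O}(T^6)$ in general. We obtain all three bounds from one recursion with three branches. One exchange argument shows that the recursion is exact, and an elementary invariant counts its states. The proof needs no decomposition into subplans or sub-intervals, and no concavity of the holding costs. The space used is $\mathcal{O}(T)$, $\mathcal{O}(T^2)$ and $\mathcal{O}(T^4)$ respectively.

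**keywords:** Single-item lot sizing, batch production, step-wise costs, dynamic programming.

## 1 Introduction

We consider the capacitated lot sizing problem with step-wise costs (CLSP-SW). Known demands for one item must be met on time over $T$ periods. A period in which production takes place pays a setup cost, a cost per unit, and a fixed cost for every batch started. The batches may be oven loads, or trucks carrying the output to a warehouse. The batch charge destroys the concavity on which the classical algorithms rely.

Akbalik and Rapine (2008) proved that the problem is nevertheless polynomial when the capacity and batch size are constant and the unit and batch costs do not increase over time. Their proof cuts a planning into subplans, and each subplan into sub-intervals. It prices the sub-intervals by a different dynamic program in each of three capacity cases, and assembles them by two further recursions.

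Our aim is to reach the same bounds without this construction. The argument has two steps.

1. Read backwards in time, an optimal planning has only three choices in each period: produce nothing, produce as much as possible, or produce as many full batches as possible.
2. A cumulative production level is determined by a window of length $B$ that contains it, together with its residue modulo $B$. The three choices generate few windows and few residues.

Section 2 discusses earlier work. Section 3 gives the model and the theorem. Sections 4 and 5 carry out the two steps, and Section 6 concludes.

## 2 State of the art

We first recall the work on concave costs, and then turn to batch costs. Brahimi et al. (2017) survey both.

Since Wagner and Whitin (1958) and Florian and Klein (1971), the usual method has been to split a planning at its periods of zero stock. When early production brings no gain, postponing production gives a sharper structure. Baker et al. (1978) and Bitran and Yanasse (1982) show in this way that a period entered with positive stock may be assumed idle or at full capacity. Pochet and Wolsey (1994) exploit stock-minimal solutions in the same spirit. Another method, due to Kırca (1990), runs a dynamic program over a set of candidate cumulative production levels. Mehiri et al. (2026) develop it into a general framework for concave costs. We use both stock-minimal solutions and cumulative levels.

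Fixed costs per batch go back to Lippman (1969). Li et al. (2004) combine them with setup costs in an uncapacitated model. Van Vyve (2007) bounds the number of batches in each period, but has no separate setup cost. The algorithms of Koca et al. (2014) and Papadopoulos (2026) for piecewise concave costs are polynomial for a fixed number of breakpoints. They do not give the present theorem, since the number of steps, about $P/B$, is part of the input.

The closest work is the report of Akbalik and Rapine (2008). Its journal version (Akbalik and Rapine, 2012) states the same two capacitated bounds, and our detailed comparisons refer to the report. We owe two ideas to it. Our Property 1 is a reformulation of its Properties 3 and 4, which are also proved by postponing production. The report also recovers small stocks modulo $B$ by counting saturated periods, and our labels contain the same counters. Our contribution is to turn these ideas into one period-by-period recursion, whose states are counted directly. No result of the literature is used without proof.

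## 3 Problem formulation

Period $t\in\{1,\dots,T\}$ has demand $d_t\ge 0$. The batch size is $B>0$ and the capacity is $P\in(0,+\infty]$. A *planning* is a vector $x$ of production quantities. We put

$$D_t=d_1+\dots+d_t,\qquad X_t=x_1+\dots+x_t,\qquad D_0=X_0=0,$$

and call $X_t$ the *level* at $t$. The planning is feasible if $0\le x_t\le P$ and $X_t\ge D_t$ for all $t$, and $X_T=D_T$.

**Production.** Producing $x$ units in period $t$ costs

$$p_t(x)=f_t\,\mathbf 1_{\{x>0\}}+b_t\lceil x/B\rceil+c_t\,x .$$

The setup costs $f_t\ge 0$ are arbitrary. The batch costs $b_t\ge 0$ and the unit costs $c_t$ are non-increasing in $t$.

**Storage.** The stock at the end of period $t$ is $X_t-D_t$, and it costs $h_t(X_t-D_t)$. Each $h_t$ is non-decreasing and lower semicontinuous. This includes the non-decreasing concave functions of Akbalik and Rapine, who charge the opening stock instead. The two conventions differ by a shift of index and a constant.

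The problem is to minimize $\sum_t \big(p_t(x_t)+h_t(X_t-D_t)\big)$ over the feasible plannings. If the data and the production quantities are required to be integers, the proofs below are unchanged. As in the original analysis, an arithmetic operation (including rounding) or an evaluation of $h_t$ takes constant time.

**Theorem 1.** *Under the assumptions of this section, one can compute an optimal planning, or detect infeasibility,*

- *in time $\mathcal O(T^3)$ and space $\mathcal O(T)$ if $P=+\infty$;*
- *in time $\mathcal O(T^4)$ and space $\mathcal O(T^2)$ if $P$ is a multiple of $B$;*
- *in time $\mathcal O(T^6)$ and space $\mathcal O(T^4)$ for arbitrary $P$.*

We write $\lfloor z\rfloor_B=B\lfloor z/B\rfloor$, and $Q=\lfloor P\rfloor_B$ when $P$ is finite.

## 4 Dominance property

Suppose that the level $X_t$ is known. Since $x_t\le P$ and $X_{t-1}\ge D_{t-1}$, period $t$ can have produced at most

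$$m_t=\min\{P,\;X_t-D_{t-1}\}.$$

**Definition 1 (Regular period).** *Period $t$ is regular if $x_t\in\{0,\ m_t,\ \lfloor m_t\rfloor_B\}$.*

**Property 1.** *Every feasible instance has an optimal planning in which all periods are regular.*

*Proof.* The feasible set is compact and the cost is lower semicontinuous, so the optimal plannings form a non-empty compact set. Choose one that minimizes $\sum_t X_t$, and suppose that period $t$ is not regular.

Then $0<x_t<m_t$, and the stock entering $t$ satisfies

$$X_{t-1}-D_{t-1}\ \ge\ m_t-x_t\ >\ 0. \tag{1}$$

Hence some period before $t$ produces. Let $r$ be the last one. Nothing is produced strictly between $r$ and $t$, so each of the periods $r,\dots,t-1$ ends with a stock of at least $m_t-x_t$.

We may therefore move any amount $\delta$ with $0<\delta\le\min\{x_r,\,m_t-x_t\}$ from $r$ to $t$ and remain feasible. The move lowers $\sum_t X_t$, creates no setup, and increases neither the unit costs nor the holding costs. To reach a contradiction, it suffices to choose $\delta$ so that the batch costs do not increase either.

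- If $x_t$ is not a multiple of $B$, take $\delta=\min\{x_r,\ m_t-x_t,\ B\lceil x_t/B\rceil-x_t\}$. These units fit in the last batch of $t$, so no batch is added.
- If $x_t$ is a multiple of $B$, then $x_t+B\le m_t$, because $x_t\ne\lfloor m_t\rfloor_B$. Take $\delta=\min\{x_r,B\}$. Period $t$ gains one batch, period $r$ loses one, and $b_t\le b_r$. □

For $X\ge D_t$, let $F_t(X)$ be the least cost of periods $1,\dots,t$ when they meet their demands, are all regular, and end at level $X$. It is $+\infty$ if this is impossible.

**Corollary 1.** *The optimal cost is $F_T(D_T)$. We have $F_0(0)=0$ and $F_0(X)=+\infty$ for $X>0$. For $t\ge1$ and $X\ge D_t$, with $m=\min\{P,\,X-D_{t-1}\}$,*

$$F_t(X)=h_t(X-D_t)+\min_{x\in\{0,\ m,\ \lfloor m\rfloor_B\}}\big\{\,p_t(x)+F_{t-1}(X-x)\,\big\}. \tag{2}$$

*Proof.* The first claim is Property 1. For (2), condition on $x_t$. The regularity of a period depends only on its own production and level, and each of the three candidates satisfies $0\le x\le P$ and $X-x\ge D_{t-1}$. □

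**Example 1.** Take the first example of Akbalik and Rapine (2008): $d=(1,2,3)$, $P=3$, $B=2$, $f_t=2$, $b_t=5$, $c_t=0$ and $h_t(s)=s/2$. Recursion (2) gives

$$F_3(6)=\min\{F_2(6),\ 12+F_2(3),\ 7+F_2(4)\}=\min\{26.5,\ 25,\ 22\}.$$

The minimum is attained by the planning $(2,2,2)$.

**Remark 1 (Wagner–Whitin costs).** The monotonicity of $b_t$, $c_t$ and $h_t$ can be replaced by the weaker condition that neither a unit nor a full batch is cheaper when made early and stored. Precisely, put $g_t(s)=h_t(s)+(c_t-c_{t+1})s$. Assume, for $t<T$, that $g_t$ is non-decreasing and that $g_t(s+B)-g_t(s)\ge b_{t+1}-b_t$ for all $s\ge0$.

In the proof of Property 1, take for $t$ the first period that is not regular. With $s_\tau=X_\tau-D_\tau$, the move saves $\sum_{\tau=r}^{t-1}\big(g_\tau(s_\tau)-g_\tau(s_\tau-\delta)\big)\ge0$ in unit and holding costs. This settles the first case. In the second case, $P\ge B$ and (1) give $m_r\ge B$. Since $r$ is regular and produces, $x_r\ge B$. Thus $\delta=B$, and the saving is at least $b_t-b_r$, which pays for moving the batch. Section 5 uses only (2), so Theorem 1 also holds under this condition.

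## 5 Polynomial time algorithm

It remains to show that (2) has to be evaluated at few levels.

### 5.1 Structure of the levels

Let $\langle Y,R\rangle=Y+\big((R-Y)\bmod B\big)$. This is the only number in the window $[Y,Y+B)$ that is congruent to $R$ modulo $B$.

**Definition 2 (Label).** *Let $\Lambda_t$ be the set of integer vectors $\lambda=(k,i,j,l)$ with $0\le k\le T$ and $0\le i,j,l\le T-t$. For $0\le v\le T$, the label $\lambda$ stands for the level*

$$X^v(\lambda)=\langle Y,R\rangle,\qquad\text{where}\quad Y=D_k-jP-lQ,\quad R=D_v-iP .$$

*If $P=+\infty$, we keep only the labels with $i=j=l=0$ and omit the corresponding terms.*

In particular $X^v(v,0,0,0)=D_v$. Different labels may stand for the same level, which does no harm.

**Property 2.** *Let $t\ge1$, $\lambda=(k,i,j,l)\in\Lambda_t$ and $X=X^v(\lambda)\ge D_t$. For each candidate $x$ in (2), the level $X-x$ is either $D_{t-1}$ or $X^v(\lambda')$ with $\lambda'\in\Lambda_{t-1}$, as follows.*

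| case | $x$ | $X-x$ | $\lambda'$ |
|---|---|---|---|
| always | $0$ | $\langle Y,R\rangle$ | $(k,i,j,l)$ |
| $m=P$ | $P$ | $\langle Y-P,\,R-P\rangle$ | $(k,i+1,j+1,l)$ |
| $m=P$ | $Q$ | $\langle Y-Q,\,R\rangle$ | $(k,i,j,l+1)$ |
| $m<P$ | $m$ | $D_{t-1}$ | not needed |
| $m<P$ | $\lfloor m\rfloor_B$ | $\langle D_{t-1},\,R\rangle$ | $(t-1,i,0,0)$ |

*Proof.* Subtracting a number from $X$ shifts its window and its residue by that number, and $Q$ is a multiple of $B$. This gives the first three rows.

If $m<P$, then $m=X-D_{t-1}$, which gives the fourth row. In that case $X-\lfloor m\rfloor_B=D_{t-1}+(m\bmod B)$ lies in $[D_{t-1},D_{t-1}+B)$ and is congruent to $X$, hence to $R$. This gives the last row.

Finally, each of $i,j,l$ grows by at most one, so $\lambda'\in\Lambda_{t-1}$. □

### 5.2 Dynamic programming algorithm

The algorithm computes the values $G_v=F_v(D_v)$ in increasing order of $v$, with one sweep over time for each.

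**Algorithm 1**

> $G_0\leftarrow 0$
>
> **for** $v=1$ **to** $T$ **do** {sweep $v$}
>
> &emsp;**for** $t=0$ **to** $v$ **do**
>
> &emsp;&emsp;**for each** $\lambda\in\Lambda_t$ with $X^v(\lambda)\ge D_t$ **do** $A_t[\lambda]\leftarrow F_t(X^v(\lambda))$, using Corollary 1
>
> &emsp;$G_v\leftarrow A_v[(v,0,0,0)]$
>
> **return** $G_T$

By Property 2, every value $F_{t-1}(X-x)$ required by (2) is either $G_{t-1}$ or $A_{t-1}[\lambda']$. The former comes from an earlier sweep, since $t-1<v$. The latter has been filled in the current sweep, since $X-x\ge D_{t-1}$. Each entry therefore takes constant time, and the algorithm returns the optimal cost $F_T(D_T)$. This value is $+\infty$ exactly when the instance is infeasible.

### 5.3 Complexity analysis

*Proof of Theorem 1.* Let $N=|\Lambda_0|$ be the number of labels. A sweep takes time $\mathcal O(TN)$, and it needs only two consecutive arrays $A_{t-1}$ and $A_t$ at any moment. Algorithm 1 thus runs in time $\mathcal O(T^2N)$ and space $\mathcal O(N)$.

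An optimal planning is recovered backwards, starting from $t=v=T$ and $\lambda=(T,0,0,0)$. Given $X_t=X^v(\lambda)$, repeat sweep $v$ up to period $t$, and let $x_t$ attain the minimum for $A_t[\lambda]$. Continue at $t-1$ with the label $\lambda'$ of Property 2, or, in its fourth row, with $v=t-1$ and the label $(t-1,0,0,0)$. These $T$ extra sweeps do not change the bounds.

It remains to count the labels.

- **Uncapacitated production.** The labels are $(k,0,0,0)$, so $N=\mathcal O(T)$.
- **Case with $P$ multiple of $B$.** Here $P=Q$, so the third row of Property 2 can always replace the second. We may keep only the labels $(k,0,0,l)$, and $N=\mathcal O(T^2)$.
- **General case.** A label has four coordinates, so $N=\mathcal O(T^4)$. □

## 6 Conclusion and perspectives

For constant capacity and batch size, and under the cost assumptions of Section 3 or Remark 1, the three bounds of Akbalik and Rapine follow from the single recursion (2). Table 1 summarizes the results. The running times equal the original ones. The space bounds are no larger, and the holding costs need not be concave.

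Table 1: Complexity of Algorithm 1 in the three capacity cases.

| Capacity | Labels $N$ | Time $\mathcal O(T^2N)$ | Space $\mathcal O(N)$ |
|---|---|---|---|
| $P=+\infty$ | $\mathcal O(T)$ | $\mathcal O(T^3)$ | $\mathcal O(T)$ |
| $P \bmod B=0$ | $\mathcal O(T^2)$ | $\mathcal O(T^4)$ | $\mathcal O(T^2)$ |
| $P$ arbitrary | $\mathcal O(T^4)$ | $\mathcal O(T^6)$ | $\mathcal O(T^4)$ |

The two steps use different hypotheses. Property 1 depends on the costs, and its proof remains valid for time-varying capacities. Property 2 depends only on $P$ and $B$ being constant. An extension to other capacity profiles would therefore need only a new count of windows and residues, while speculative costs would need a new dominance property.
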